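# Unfolding, Straightening and Fusion: Minimax Rates and Inference for Sparse Multilayer Networks with Unknown Smooth Monotone Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference for nonlinear multilayer latent space models has relied on dense layers and known edge distributions. We study $T$ binary directed layers on $n$ nodes with unknown smooth increasing links, where the degrees, of order $d$, may be bounded or vanishing. We assume that the latent positions fill a convex body of fixed dimension, that the index directions are nondegenerate, and that $T$ is at most polynomial in $n$. When each column of the unfolded adjacency tensor has its own link and direction, the minimax squared error for the sender positions, up to an affine map, has order
$$\frac1{Td}+\frac1{Td^2}+\frac1{nTd^4}.$$
This holds whenever the expression is below a fixed power of $1/\log n$, with the last term matched up to an arbitrarily small power of $n$. For $d\ge n^{-1/2+\epsilon}$ the rate is that of a known linear link, even when no single link can be estimated, and our polynomial-time estimator is asymptotically normal. Below $n^{-1/2}$ the rate is strictly slower, because three edges in a column do not suffice to identify the latent geometry. When receiver positions are also shared, degree effects have low rank and each layer has one unknown link, fusing the two unfoldings attains the optimal order $1/(Td)$, provided $nd\ge1$ and $T\min(1,d^2)$ exceeds a power of $\log n$.

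## 1 Introduction

A multilayer network records several kinds of relations, or one relation at several times, among the same nodes. One reason to model the layers jointly is that each may be too sparse to analyze alone. Multilayer latent space models, which extend the model of Hoff et al. (2002), pool the layers through shared node positions (Zhang et al., 2020).

Pooling sparse layers is well understood when edge probabilities are linear in the positions. Spectral methods then apply even when the average degree $d$ of a layer vanishes, provided $Td^2$ is large (Cai et al., 2021; Lei and Lin, 2023). For multilayer block models, Lei et al. (2024) give evidence that efficient algorithms need this condition. Limit distributions under linear models are derived by Arroyo et al. (2021) and Xie (2024).

For nonlinear links, He et al. (2025) obtain error bounds in a Poisson model. Liu, Xu and Zhang (2026) treat directed layers with low-rank degree effects. They maximize the likelihoods of two unfoldings of the adjacency tensor, fuse the results, and prove asymptotic normality after a bias correction. Xie and Huang (2026) allow unrestricted degree effects when the number of layers grows slowly. All three papers assume known edge distributions and dense layers, and Liu, Xu and Zhang leave layer sparsity for future work.

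Unknown links have been studied when the columns of a data matrix are individually informative. Ganti et al. (2015) complete a matrix under one unknown monotone link. Lyu and Fu (2022) identify noiseless mixtures with one link per variable. Feng (2023) estimates the mean of a nonlinear factor model by local principal components.

The difficulty in combining the two settings is that a sparse column holds only a few edges, so neither its index direction nor its link can be estimated consistently. This is an incidental parameter problem (Neyman and Scott, 1948) with $nT$ infinite-dimensional nuisances. Bias corrections of any fixed order, such as those of Bonhomme et al. (2026), start from consistent nuisance estimates.

We determine the minimax rate for this problem, for smooth increasing links and well-spread positions. The method rests on two observations. First, if one linear statistic is computed from every row of the unfolding, its bias is a smooth deformation of the latent space, however noisy the weights are. Second, this deformation solves a linear differential equation whose coefficients are determined by fourth moments of the columns. Estimating the coefficients and solving the equation removes the bias. We call this step *straightening*.

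We then show that fourth moments are necessary. Two configurations that are not affinely related can produce the same first three moments. Recovery therefore requires many *four-stars*, that is, sets of four edges entering one receiver in one layer. Their number has order $nTd^4$, and it limits the rate when $d\ll n^{-1/2}$.

Finally, we show that this barrier comes from treating the columns as unrelated. In the model of Liu, Xu and Zhang with one unknown link per layer, each unfolding tells us which columns of the other can be pooled. If $nd\ge1$ and $T\min(1,d^2)$ exceeds a power of $\log n$, the resulting estimator attains the order $1/(Td)$. No estimator improves on this order, even with all nuisance parameters known.

Section 2 presents the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Notation and preliminaries

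We write $\operatorname{avg}$ for an average over the indicated set. For a convex body $\Omega$, let $\Omega_\tau$ be its closed $\tau$-neighborhood. Let $\mathcal P_m$ be the polynomials of total degree at most $m$, and $\|\cdot\|_D$ the supremum norm on $D$. Unless stated otherwise, $c$ and $C$ depend only on the dimensions, bodies and constants in the assumptions and theorems. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly over the parameters.

Let $\mathcal G$ be the space of linear maps from $\mathbb R^p$ to symmetric $p\times p$ matrices. For a vector $g$ and a symmetric matrix $H$, define
$$(g\wedge H)_{jkl}=g_jH_{kl}-g_kH_{jl}.$$
If $g\ne0$, then $g\wedge H=0$ exactly when $H$ is a multiple of $gg^\top$. Our loss is
$$\mathcal L(\hat a,a)=\min_{L\text{ affine}}\ \frac1n\sum_{i=1}^n|L\hat a_i-a_i|^2 .$$

## 2 Proposed Method

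### 2.1 Sparse multilayer model with unknown links

Let $y_{ijt}$, for $i,j\in[n]$ and $t\in[T]$, be independent Bernoulli variables with
$$\mathbb P(y_{ijt}=1)=\rho f_t\big(\theta_i^\top\Lambda_t\phi_j+u_i^{\beta\top}v_t^\beta+u_j^{\alpha\top}v^\alpha_t\big).\tag{1}$$
The index is that of Liu, Xu and Zhang (2026). Here $\theta_i\in\mathbb R^{k_1}$ and $\phi_j\in\mathbb R^{k_2}$ are sender and receiver positions, $\Lambda_t$ is a connection matrix, and the last two terms are low-rank degree effects. The links $f_t$ are unknown. The factor $\rho\in(0,1]$ only fixes a scale, so we treat it as known and put $d=n\rho$.

Write $a_i=(\theta_i,u_i^\beta)\in\mathbb R^p$ and $b_j=(\phi_j,u_j^\alpha)$. The first unfolding has $N=nT$ columns $s=(j,t)$ and satisfies
$$\mathbb P(y_{is}=1)=\rho F_s(a_i),\qquad F_s(a)=f_s(v_s^\top a),\tag{2}$$
with $v_s=(\Lambda_t\phi_j,v_t^\beta)$ and the in-degree effect absorbed into $f_s$.

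The *unfolded model* is (2) with no relation imposed among the pairs $(f_s,v_s)$. It allows arbitrary bounded in-degree effects, receiver positions that change across layers, and a separate link for each receiver in each layer.

Fix a convex body $\Omega\subset\mathbb R^p$ and positive constants $c_0,C_0,C_1,\dots$. Throughout, $T\le n^{C_0}$ and $n$ is sufficiently large.

**Assumption 1.** For every $s$, $|v_s|\le C_0$ and $c_0\le F_s\le1-c_0$ on $\Omega$. On $\{v_s^\top a:a\in\Omega_1\}$, the link is smooth, $f_s'\ge c_0$, and $|f_s^{(k)}|\le C_k$ for all $k\ge1$.

**Assumption 2.** All $a_i$ lie in $\Omega$. Every ball centered in $\Omega$ with radius $h\in[n^{-1/(2p)},1]$ contains between $c_0nh^p$ and $C_0nh^p$ of them.

**Remark 1.** Assumption 1 covers linear, exponential, logistic and probit links on bounded ranges. Assumption 2 holds w.o.p. for independent draws from a density bounded above and below on $\Omega$. It excludes block models. We need no orthogonality between positions and degree loadings.

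### 2.2 Identifiability

Affine transformations of the $a_i$ can be absorbed into $(f_s,v_s)$. The next condition excludes further smooth ambiguity.

**Assumption 3.** For every line $\ell$ and hyperplane $H$ through the origin, $\operatorname{avg}_s\operatorname{dist}(v_s,\ell\cup H)\ge c_0$.

**Remark 2.** This implies $p\ge2$ and $\operatorname{avg}_sv_sv_s^\top\succeq c_0^2I$. Some such condition is needed. If all directions lie in $\ell\cup H$, then in suitable coordinates each $F_s$ depends either on the first coordinate alone or not on it at all. The links then absorb any smooth increasing change of that coordinate.

A *chart* is a map $\chi:\Omega_1\to\mathbb R^p$ with $|\chi(a)-\chi(a')|\ge c|a-a'|$ whose derivatives of each order $k\ge0$ are bounded by a constant depending on $k$. Put $\psi=\chi^{-1}$ and $J=D\psi(z)$, and define $\Gamma_z\in\mathcal G$ by
$$\Gamma_z(g)=\sum_k(J^{-\top}g)_k\nabla^2\psi_k(z).$$
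For any smooth $u$, the chain rule gives
$$\mathcal Du(z):=\nabla^2u(z)-\Gamma_z(\nabla u(z))=J^\top\,\nabla^2(u\circ\chi)(\psi(z))\,J.\tag{3}$$
Thus $\mathcal Du=0$ exactly when $u$ is an affine function of $\psi$.

For $\tilde F_s=F_s\circ\psi$, the gradient is a multiple of $J^\top v_s$, and (3) is a multiple of $J^\top v_sv_s^\top J$. Hence
$$\nabla\tilde F_s\wedge\{\nabla^2\tilde F_s-\Gamma_z(\nabla\tilde F_s)\}=0\tag{4}$$
for every link and every direction.

**Proposition 1.** Under Assumptions 1 and 3, for every chart, every $z$ in the interior of its range and every $\Gamma\in\mathcal G$,
$$\operatorname{avg}_s\|\nabla\tilde F_s(z)\wedge\Gamma(\nabla\tilde F_s(z))\|^2\ge c\|\Gamma\|^2.$$

So (4) determines $\Gamma_z$, and (3) then determines $\psi$ up to an affine map.

**Remark 3.** The $\Gamma_z$ are the Christoffel symbols of a flat connection. Straightening families of level sets through a connection is classical in web geometry (Akivis et al., 2004). Second derivatives of ridge functions are used for identification by Fornasier et al. (2021) and Lyu and Fu (2022). What we exploit is that the normal equations of (4) are quartic in $\tilde F_s$. They can therefore be estimated from products of four independent, individually inconsistent estimates.

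### 2.3 Estimation

Assign the nodes independently and uniformly to three folds. A *run* uses one fold $I_0$ for training and estimates the positions of the remaining nodes $I$. The set $I$ is split at random into groups $I_1,\dots,I_6$, and we fix some $i_*\in I$. The inputs are the dimensions, a degree $m$, and a small constant $h$ depending on the constants in the assumptions. If a step is undefined, the output is arbitrary.

**Algorithm 1 (unfolding and straightening).** Assign the columns at random to three sets $S_1,S_2,S_3$.

1. Form $\hat K=\rho^{-2}\operatorname{avg}_{s\in S_1}y_{I_0,s}y_{I,s}^\top$. Let $\hat\kappa_i$ be the rows of its best rank-$\lceil\log n\rceil$ approximation, divided by $|I|^{1/2}$. Let $G$ be the largest of the sets $\{i\in I_0:|\hat\kappa_i-\hat\kappa_{i_0}|\le h\}$, $i_0\in I_0$. Let $U$ hold the top $p$ left singular vectors of the matrix with rows $\hat\kappa_i-\operatorname{avg}_G\hat\kappa$, $i\in G$. Put $g_i=|G|^{1/2}U_{i,:}^\top/h$.

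2. For $s\in S_2$ and $i\in I$, compute
$$w_s=\rho^{-1}\operatorname{avg}_{k\in G}g_ky_{ks},\qquad z_i=\rho^{-1}\operatorname{avg}_{s\in S_2}w_sy_{is}.\tag{5}$$

3. For $s\in S_3$ and $l\le4$, let $\hat F_s^l\in\mathcal P_m$ be the least squares fit of $y_{is}/\rho$ on $z_i$, $i\in I_l$. At each $z_i$, find $\hat\Gamma_i\in\mathcal G$ such that, for all $\Gamma\in\mathcal G$,
$$\operatorname{avg}_{s\in S_3}\big\langle\nabla\hat F^1_s\wedge\Gamma(\nabla\hat F^2_s),\ \nabla\hat F^3_s\wedge\{\nabla^2\hat F^4_s-\hat\Gamma_i(\nabla\hat F^4_s)\}\big\rangle=0.\tag{6}$$

4. For $l\le p$, let $\hat\psi_l$ minimize $\operatorname{avg}_{i\in I}\|\nabla^2q(z_i)-\hat\Gamma_i(\nabla q(z_i))\|^2$ over $q\in\mathcal P_m$ with $q(z_{i_*})=0$ and $\nabla q(z_{i_*})=e_l$. Set $\hat a_i=\hat\psi(z_i)$.

5. Repeat Steps 1–4 with a second training fold. On the fold estimated in both runs, fit an affine map from the second output to the first by least squares. Use it to fill in the nodes omitted by the first run.

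Step 1 combines the Gram matrix of linear spectral methods with local principal components, as in Feng (2023). The next algorithm is for model (1). A superscript $b$ marks the receiver counterpart of a quantity.

**Algorithm 2 (fusion).** Assign the layers at random to five sets $\mathcal T_1,\dots,\mathcal T_5$. Perform each step for both senders and receivers.

1. Apply Steps 1–2 of Algorithm 1 with the columns of $\mathcal T_1$ and $\mathcal T_2$ to obtain pilot coordinates. For $j\in I$, let $\mathcal N_j\subset I$ be the receivers whose pilot coordinates are within a small constant $h'$ of those of $j$.

2. Compute new coordinates $z_i$ by (5), using the columns $I\times\mathcal T_3$ and the pooled weights $\bar w_{jt}=\operatorname{avg}_{j'\in\mathcal N_j}w_{j't}$.

3. For $t\in\mathcal T_4$ and $l\le4$, regress $y_{ijt}/\rho$ on polynomials of degree $m$ in $(z_i,z_j^b)$, over $(i,j)\in I_l\times I$. Use the fits $\hat F^l_t(\cdot,z_j^b)$, for $(j,t)\in I\times\mathcal T_4$, in (6). Complete Steps 4–5 of Algorithm 1 to obtain $\hat a_i$.

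4. For $t\in\mathcal T_5$ and $l\le6$, run the same regressions on $(\hat a_i,\hat b_j)$, with the groups of the first run. Define
$$\mathcal C(F)=|\nabla_aF|^2\,\nabla_a\nabla_b^\top F-(\nabla_a^2F)(\nabla_aF)(\nabla_bF)^\top.\tag{7}$$
Let $\hat C_{jt}$ be (7) at $(\hat a_{i_*},\hat b_j)$, with the three factors in each term taken from fits 1, 2 and 3. Define $\check C_{jt}$ from fits 4, 5 and 6. Let $\hat W$ hold the top $k_1$ left singular vectors of $\operatorname{avg}_{I\times\mathcal T_5}\hat C_{jt}\check C_{jt}^\top$. Output
$$\hat\theta_i=\hat W^\top\hat a_i,\qquad\hat\phi_j=\hat W^{b\top}\hat b_j,\qquad\hat\Lambda_t=\hat W^\top(\operatorname{avg}_{j\in I}\hat C_{jt})\hat W^b.$$

Both algorithms consist of singular value decompositions and linear systems, and run in polynomial time.

## 3 Theory

### 3.1 Minimax rate and inference in the unfolded model

Define
$$\mu=T\min(d,d^2),\qquad\nu=nT\min(d,d^4),\qquad M=\min(n,\mu,\nu).$$
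Then $\mu^{-1}+\nu^{-1}$ has the order displayed in the abstract.

**Theorem 1.** Fix $\epsilon\in(0,1/2)$. There is $B=B(\epsilon,p)$ such that the following holds in model (2) under Assumptions 1–3.

(i) If $\min(\mu,\nu)\ge(\log n)^B$, then Algorithm 1 with $m=\lceil M^{1/B}\rceil$ satisfies
$$\mathbb E\mathcal L(\hat a,a)\le C\Big(\frac1\mu+\frac{M^\epsilon}\nu\Big).$$

(ii) If all links are affine and $\mu\ge(\log n)^B$, then replacing Steps 3–4 by $\hat a_i=z_i$ gives $\mathbb E\mathcal L(\hat a,a)\le C/\mu$.

**Theorem 2.** Let $p\ge2$ and $\Omega=[0,1]^p$, with $c_0$ small enough and the $C_k$ large enough. Over all parameters of model (2) satisfying Assumptions 1–3,
$$\inf_{\hat a}\sup\mathbb E\mathcal L(\hat a,a)\ge c\min\Big(1,\frac1\mu+\frac1\nu\Big).$$
The bound $c\min(1,1/\mu)$ holds even when all links equal one known affine function.

The two theorems locate the threshold for consistency.

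**Corollary 1.** In the setting of Theorem 2, let $d=n^{-\gamma_1}$ and $T=\lceil n^{\gamma_2}\rceil$, with $\gamma_1\ge0$ and $0\le\gamma_2<C_0$. The minimax risk tends to zero if and only if
$$\gamma_2>\max(2\gamma_1,\,4\gamma_1-1).$$
For affine links the condition is $\gamma_2>2\gamma_1$.

**Remark 4.** Each term of the rate is the reciprocal of a subgraph count. A sender has about $Td$ edges, and it belongs to about $Td^2$ pairs of edges that share a column. The whole network has about $nTd^4$ four-stars. Since $\nu/\mu=n\min(1,d^2)$, the last count becomes the smallest at $d\asymp n^{-1/2}$.

For inference, use the run that produced $\hat a_i$. Let $\hat J_i$ be the Jacobian at $z_i$ of the fitted map taking $z_i$ to $\hat a_i$, and put
$$\hat V_i=(\rho|S_2|)^{-2}\sum_{s\in S_2}w_sw_s^\top y_{is}.$$

**Theorem 3.** Under the conditions of Theorem 1(i), suppose $d\ge n^{-1/2+\epsilon}$. There is a random invertible affine map $L$, common to all nodes, such that, uniformly in $i$,
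$$V_i^{-1/2}\hat J_i^{-1}(\hat a_i-La_i)\xrightarrow{d}N(0,I_p).$$
Here $V_i$ is the covariance of $z_i$ given the weights, and its eigenvalues have order $1/\mu$ w.o.p. If $\rho\to0$, then $V_i$ can be replaced by $\hat V_i$.

**Remark 5.** The limit is centered for every polynomial $T$ and at bounded degree. By comparison, the node-mode theory of Liu, Xu and Zhang (2026) needs $d\asymp n$, known links and $T^{1+\epsilon}=o(n)$. Their estimator attains the oracle covariance in that regime, whereas we claim only the optimal order.

### 3.2 Fusion of the two unfoldings

**Assumption 4.** In model (1), $\Lambda_t$, $v_t^\beta$ and $v_t^\alpha$ have norm at most $C_0$. Both unfoldings satisfy Assumptions 1–3, with bodies $\Omega$ and $\Omega^b$. The derivative bounds of Assumption 1 hold for $f_t$ at all index values over $\Omega_1\times\Omega^b_1$.

**Theorem 4.** Fix $\epsilon\in(0,1/2)$. There is $B$, depending only on $\epsilon$ and the dimensions, with the following property. Suppose Assumption 4 holds, $nd\ge1$, and $T\min(1,d^2)\ge(\log n)^B$. Run Algorithm 2 with $m=\lceil\min(n,Td)^{1/B}\rceil$.

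(i) Each of $\hat a,\hat b,\hat\theta,\hat\phi$ has risk at most $C/(Td)$. On unit cubes, with constants as in Theorem 2, the minimax risks are at least $c/(Td)$, even if the links and layer parameters are known.

Moreover, there are random invertible affine maps $L^\theta$ and $L^\phi$ with the following properties.

(ii) Let $\hat\Sigma_i=\hat W^\top\hat J_i\hat V_i\hat J_i^\top\hat W$, with $\hat V_i$ computed from the pooled weights. If $\rho\to0$, then, uniformly in $i$,
$$(\hat\theta_i-L^\theta\theta_i)^\top\hat\Sigma_i^{-1}(\hat\theta_i-L^\theta\theta_i)\xrightarrow{d}\chi^2_{k_1}.$$
The analogous limit holds for $\hat\phi_j$.

(iii) Let $\tilde\Lambda_t$ be the connection matrix in the coordinates $L^\theta\theta$ and $L^\phi\phi$. W.o.p., for every $t\in\mathcal T_5$ with $\|\Lambda_t\|\ge c_0$ there is $\gamma_t\in[c,C]$ such that
$$\|\hat\Lambda_t-\gamma_t\tilde\Lambda_t\|\le\min(n,Td)^\epsilon\Big(\frac1{\sqrt{nd}}+\frac1{Td}\Big).$$

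**Remark 6.** The factor $\gamma_t$ is unavoidable, since $f_t$ absorbs the scale of $\Lambda_t$. Any fixed number of layers of interest may be placed in $\mathcal T_5$.

**Remark 7.** Take $d=n^{-3/4}$ and $T\asymp n^{7/4}$. By Theorem 2, no estimator is uniformly consistent in the unfolded model. In model (1), fusion achieves risk $O(1/n)$.

## 4 Conclusions

Under smoothness, monotonicity and design conditions, latent positions can be recovered from sparse layers without knowing the links. For a single unfolding, unknown links leave the rate unchanged when $d\ge n^{-1/2+\epsilon}$. Below $n^{-1/2}$ the number of four-stars governs the rate. Fusing the two unfoldings removes this barrier when each layer has one link and $nd\ge1$.

We have not removed the logarithmic factors in the thresholds or the factor $M^\epsilon$, and we have not identified the efficient covariance. The algorithms show what is attainable and have not been tuned or tested numerically. Unrestricted out-degree effects and nonmonotone links are also left open.

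## Appendix: Proofs

By the Chernoff and Hoeffding inequalities, w.o.p. each node group has size of order $n$ and satisfies Assumption 2. Likewise each column set has size of order $N$ and satisfies Assumption 3. The constants may change. For the union bounds, note that balls cut out only polynomially many subsets of the $a_i$, and that $\operatorname{dist}(v,\ell\cup H)$ is Lipschitz in $(\ell,H)$. For the product sets in Algorithm 2, apply Hoeffding's inequality first to the $T\ge(\log n)^B$ layers and then to the nodes. We condition on such a split and take $B\ge10$.

In the upper bounds $\rho\ge n^{-C}$, so all summands below are bounded by a power of $n$. Truncation at a level that holds w.o.p. therefore changes their means by less than any power of $1/n$. We truncate without comment when applying concentration inequalities.

### A.1 Proof of Proposition 1

We first prove that $\operatorname{avg}_s\|v_s\wedge\Gamma(v_s)\|^2\ge c\|\Gamma\|^2$. The probability measures on $\{|v|\le C_0\}$ that satisfy Assumption 3 form a weakly compact set. So it suffices to show that $\Gamma=0$ whenever $v\wedge\Gamma(v)=0$ on the support of one such measure.

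Choose a basis $u_1,\dots,u_p$ from the support, so that $\Gamma(u_l)=\lambda_lu_lu_l^\top$. Fix $l$. The support contains some $v=\sum_kx_ku_k$ outside $\mathbb Ru_l\cup\operatorname{span}\{u_k:k\ne l\}$. Thus $x_l\ne0$, and $x_j\ne0$ for some $j\ne l$. For some scalar $\lambda$,
$$\sum_k\lambda_kx_ku_ku_k^\top=\Gamma(v)=\lambda vv^\top.$$
The coefficient of $u_ju_l^\top$ gives $\lambda=0$, and then $\lambda_l=0$. Hence $\Gamma=0$.

In a chart, put $\bar\Gamma(v)=J^{-\top}\Gamma(J^\top v)J^{-1}$. Then
$$\nabla\tilde F_s\wedge\Gamma(\nabla\tilde F_s)=(f_s')^2(J^\top)^{\otimes3}\{v_s\wedge\bar\Gamma(v_s)\}.$$
The claim follows because $f_s'\ge c_0$ and both $J$ and $J^{-1}$ are bounded. ∎

### A.2 Steps 1 and 2 produce a chart

**Lemma 1.** Let $\mu\ge(\log n)^{10}$ and let $h$ be a small enough constant. W.o.p. there is $a^*\in\Omega$ such that
$$|G|\ge cnh^p,\qquad\max_G|g_i|\le C/h,\qquad\operatorname{avg}_Gg_i=0,\qquad\operatorname{avg}_G|a_i-a^*|^4\le Ch^4,$$
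and $\Delta=\operatorname{avg}_Gg_i(a_i-a^*)^\top$ has singular values in $[c,C]$. These constants do not depend on $h$.

*Proof.* Let $K(a,b)=\operatorname{avg}_{S_1}F_s(a)F_s(b)$, and write $K=\mathbb E\hat K$ for the corresponding matrix. For $Z_s=y_{I_0,s}y_{I,s}^\top$ we have $\|Z_s\|\le C(d+\log^2n)$ w.o.p. Both $\|\mathbb EZ_sZ_s^\top\|$ and $\|\mathbb EZ_s^\top Z_s\|$ are at most $d\rho(1+d)$.

The matrix Bernstein inequality (Tropp, 2012) applies to independent centered matrices with dimensions at most $n$, norm at most $R$ and total variance at most $v$. It bounds the probability that their sum has norm above $x$ by $2n\exp\{-x^2/(2v+2Rx/3)\}$. Since $(1+d)/(Td^2)\le2/\mu$, it gives
$$\|\hat K-K\|\le Cn\mu^{-1/2}\log n\quad\text{w.o.p.}$$

Put $k=\lceil\log n\rceil$. A piecewise constant approximation gives a matrix $K_0$ of rank at most $k$ with $\|K-K_0\|_F\le Cnk^{-1/p}$. The best rank-$k$ approximation $\tilde K$ of $\hat K$ satisfies
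$$\|\tilde K-K\|_F^2\le\|K_0-K\|_F^2+2\sqrt{2k}\,\|\hat K-K\|\,\|\tilde K-K_0\|_F.$$
So $\|\tilde K-K\|_F=o(n)$. With $\kappa(a)=|I|^{-1/2}(K(a,a_j))_{j\in I}$, this reads
$$\operatorname{avg}_{I_0}|\hat\kappa_i-\kappa(a_i)|^2=o(1).\tag{A.1}$$

The map $\kappa$ has bounded first and second derivatives. It also satisfies $|\kappa(a)-\kappa(a')|\ge c|a-a'|$ on $\Omega_1$. Indeed, put $u=(a-a')/|a-a'|$. The function
$$b\mapsto\{K(a,b)-K(a',b)\}/|a-a'|$$
is $C$-Lipschitz, and its derivative along $u$ is at least $c_0^2\operatorname{avg}(v_s^\top u)^2\ge c$. Its modulus therefore exceeds $c$ on a ball of constant radius centered in $\Omega$. That ball contains at least $cn$ of the $a_j$.

Call $i$ good if $|\hat\kappa_i-\kappa(a_i)|\le h^2$. By (A.1), all but $o(n)$ nodes of $I_0$ are good. Centering at a good node shows that $|G|\ge cnh^p$. The good members of $G$ lie within $Ch$ of one of them, whose position we call $a^*$. This gives the fourth-moment bound.

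Within that ball, a slab of width $\vartheta h$ is covered by $C\vartheta^{1-p}$ balls of radius $\vartheta h$, so it contains at most $C\vartheta nh^p$ nodes. Taking $\vartheta$ small shows that the covariance matrix of $(a_i)_{i\in G}$ has eigenvalues of order $h^2$.

Let $A_G$ and $X$ have rows $|G|^{-1/2}(a_i-\operatorname{avg}_Ga)$ and $|G|^{-1/2}(\hat\kappa_i-\operatorname{avg}_G\hat\kappa)$. Taylor's formula and (A.1) give
$$\|X-A_GD\kappa(a^*)^\top\|_F\le Ch^2.$$
The second matrix has rank $p$, and its nonzero singular values have order $h$. Hence $\sigma_p(X)\ge ch$. By Wedin's theorem, the column spaces of $U$ and $A_G$ are at angle $O(h)$. Thus $\Delta=U^\top A_G/h$ is well conditioned.

Finally, $U$ is orthogonal to the constant vector because $X$ is centered. Also $|U_{i,:}|\le|X_{i,:}|/\sigma_p(X)\le C|G|^{-1/2}$. ∎

Put $r=\mu^{-1/2}$, and define
$$\chi(a)=\operatorname{avg}_{S_2}w_sF_s(a),\qquad\xi_i=z_i-\chi(a_i).$$
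Let $\mathcal F$ be generated by the columns $S_1$ and by the rows $I_0$ of the columns $S_2$.

**Lemma 2.** Under the conditions of Lemma 1, the following holds on an $\mathcal F$-measurable event of overwhelming probability. The map $\chi$ is a chart. Given $\mathcal F$, the $\xi_i$, $i\in I$, are independent. Each is a sum of independent centered vectors of norm at most $Cr^2\log^2n$, and its covariance $V_i$ has eigenvalues of order $r^2$.

*Proof.* Condition on Step 1. The $w_s$ are independent, and Lemma 1 gives
$$\mathbb Ew_s=\Delta\nabla F_s(a^*)+O(h).\tag{A.2}$$
Consequently, on $\Omega_1$,
$$\Delta^{-1}\mathbb ED\chi(a)=\operatorname{avg}_sf_s'(v_s^\top a^*)f_s'(v_s^\top a)v_sv_s^\top+O(h).\tag{A.3}$$
Fix $h$ so small that the symmetric part of (A.3) is at least $cI$. Constants may now depend on $h$.

Put $\sigma^2=1+1/d$, so that $\sigma^2/N\le\sigma^2/(N\rho)\asymp r^2$. Since $|w_s|\le Cd^{-1}\sum_Gy_{is}$, we have $\mathbb E|w_s|\le C$, and $\max_s|w_s|\le C\sigma^2\log^2n$ w.o.p.

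The eigenvalues of $\operatorname{Cov}(w_s)$ have order $1/d$, because $\operatorname{avg}_Gg_ig_i^\top=h^{-2}I$. Those of $\operatorname{avg}_s\mathbb Ew_s\mathbb Ew_s^\top$ have order one, by (A.3) and Cauchy–Schwarz. So $\operatorname{avg}_s\mathbb Ew_sw_s^\top$ has eigenvalues of order $\sigma^2$.

Bernstein's inequality gives, w.o.p. and for each fixed $a$,
$$\operatorname{avg}_s|w_s|\le C,\qquad\operatorname{avg}_s(w_sw_s^\top-\mathbb Ew_sw_s^\top)=O(\sigma^2r\log^3n),\qquad D\chi(a)-\mathbb ED\chi(a)=o(1).$$
The first bound controls every derivative of $\chi$. A net then makes the third bound uniform in $a$. Thus $\Delta^{-1}\chi$ is strongly monotone on the convex set $\Omega_1$, and $\chi$ is a chart.

The remaining claims follow from the second bound, the relation $\operatorname{Var}(y_{is})\asymp\rho$, and
$$\xi_i=(\rho|S_2|)^{-1}\sum_{s\in S_2}w_s\{y_{is}-\rho F_s(a_i)\}.\qquad∎$$

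Bernstein's inequality now gives $\max_i|\xi_i|\le Cr\log n$ w.o.p. Let $\mathcal U$ be any $\mathcal F$-measurable linear space of arrays $(u_i)_{i\in I}$ with $u_i\in\mathbb R^p$. Applying Hoeffding's inequality to an orthonormal basis of $\mathcal U$ gives, w.o.p.,
$$\Big|\frac1n\sum_{i\in I}u_i^\top\xi_i\Big|\le C\sqrt{\dim\mathcal U}\ \frac{r\log^2n}{\sqrt n}\ \max_i|u_i|\quad\text{for all }u\in\mathcal U.\tag{A.4}$$

### A.3 Polynomial regression on noisy coordinates

Write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le m^AY$ w.o.p. Here $A$ depends only on the dimensions and may change from line to line. Only finitely many such exponents occur, and none depends on $B$. Choose $B$ so large that each $m^A$ is at most $M^{\epsilon/4}$. Note that $m\ge\log n$.

Put $\eta=\mu^{-1}+\nu^{-1/2}$. Since $\nu\le n\mu$ and $\mu\le n^{C_0+1}$,
$$r^2+r/\sqrt n\le\eta,\qquad m^A(r+\eta)\to0,\qquad\eta\ge M^{-C_0-1}.\tag{A.5}$$

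Let $\chi$ be a chart, $\tau=m^{-3}$ and $D=\chi(\Omega_\tau)$. The image of a ball of radius $x$ in $\Omega_1$ contains a ball of radius $cx$ about the image of its center. Hence $D$ contains the $c\tau$-neighborhood of $\chi(\Omega)$. Also $\psi$ has bounded derivatives of every order on a $c$-neighborhood of $D$.

**Lemma 3.**

(i) For $q\in\mathcal P_{2m}$, $\|\nabla q\|_D\le Cm^2\|q\|_D$.

(ii) If $u$ has bounded derivatives of every order on a $c$-neighborhood of $D$, some $q\in\mathcal P_m$ satisfies $\|u-q\|_{C^2(D)}\le\eta$.

(iii) Let $E$ be an index set with $|z_i-\chi(a_i)|\le m^{-4}$ for $i\in E$. Suppose each ball of radius $\tau$ centered in $\Omega$ contains a fraction at least $m^{-A}$ of the $a_i$, $i\in E$. Then $\|q\|_D\prec\|q\|_E$ for all $q\in\mathcal P_{2m}$, where $\|q\|_E^2=\operatorname{avg}_Eq(z_i)^2$.

*Proof.* (i) Let $\Omega$ contain the ball of radius $c$ about $a_0$, and let $z=\chi(a)\in D$. For $|u|\le c/2$ and $0\le x\le x_0$, with $x_0$ a small constant,
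$$\psi\big(z+xD\chi(a)(a_0+u-a)\big)=(1-x)a+x\{a_0+u+O(x)\}\in\Omega_\tau.$$
So $z$ belongs to a convex subset of $D$ whose width is bounded below. On a convex body of width $w$, a polynomial of degree $k$ satisfies $\sup|\nabla q|\le4k^2w^{-1}\sup|q|$ (Wilhelmsen, 1974). This proves (i).

(ii) Multiply $u$ by a smooth cutoff. A function supported in a fixed cube with bounded $C^{k+2}$ norm is within $O(m^{-k})$ of $\mathcal P_m$ in $C^2$ on that cube (Bagby et al., 2002). By (A.5), this is at most $\eta$ for a large constant $k$.

(iii) By (i), $q\circ\chi$ is $Cm^2\|q\|_D$-Lipschitz on $\Omega_\tau$. A fraction at least $m^{-A}$ of the points $\psi(z_i)$ lie within $3\tau$ of a maximizer of $|q\circ\chi|$. At these points $|q(z_i)|\ge\|q\|_D/2$. ∎

In the next lemma the $z_i$ are fixed. The index $i$ will stand for a node, and later for a pair of nodes.

**Lemma 4.** Let $E_1,\dots,E_k$, with $k\le6$, be disjoint sets as in Lemma 3(iii), with $\rho|E_l|\asymp\lambda$. Put $z_i^0=\chi(a_i)$, and suppose that for each $l$ and all $q\in\mathcal P_{2m}$,
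$$\max_i|z_i-z_i^0|\prec r,\qquad\operatorname{avg}_{E_l}q(z_i^0)(z_i-z_i^0)\prec\eta\|q\|_D.\tag{A.6}$$
For $s\in S$, let $y_{is}$ be independent Bernoulli variables with means $\rho F_s(a_i)$, where $F_s$ has bounded derivatives of every order on $\Omega_1$. Let $\hat F^l_s\in\mathcal P_m$ be the least squares fit of $y_{is}/\rho$ on $z_i$, $i\in E_l$. Suppose $|S|\min(\lambda,\lambda^k)\ge1$. Then, for each $z\in D$ and partial derivatives $\partial_1,\dots,\partial_k$ of order at most two,
$$\operatorname{avg}_{S}\Big\{\prod_l\partial_l\hat F^l_s(z)-\prod_l\partial_l\tilde F_s(z)\Big\}\prec\eta+\{|S|\min(\lambda,\lambda^k)\}^{-1/2}.$$

*Proof.* Let $\Pi$ be the reproducing kernel of $\mathcal P_m$ under $\|\cdot\|_{E_l}$, so that
$$\hat F_s^l(z)=\rho^{-1}\operatorname{avg}_{E_l}\Pi(z,z_i)y_{is}.$$
By Lemma 3(iii), $\|\Pi(z,\cdot)\|_{E_l}^2=\Pi(z,z)\prec\|\Pi(z,\cdot)\|_{E_l}$. With Lemma 3(i) and (iii), it follows that $\Pi$ and its derivatives of order at most two are $\prec1$ on $D\times D$.

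*Bias.* Let $q_s$ approximate $\tilde F_s$ as in Lemma 3(ii). Least squares reproduces $q_s$, so
$$\begin{aligned}\mathbb E\hat F_s^l(z)-q_s(z)&=\operatorname{avg}_{E_l}\Pi(z,z_i)\{q_s(z_i^0)-q_s(z_i)\}+O_\prec(\eta)\\&=-\operatorname{avg}_{E_l}\Pi(z,z_i^0)\nabla q_s(z_i^0)^\top(z_i-z_i^0)+O_\prec(r^2+\eta).\end{aligned}$$
The components of $\Pi(z,\cdot)\nabla q_s$ lie in $\mathcal P_{2m}$, so (A.6) bounds the whole expression by $O_\prec(\eta)$. The left side is a polynomial in $z$. Lemma 3(i) therefore gives
$$\|\mathbb E\hat F_s^l-\tilde F_s\|_{C^2(D)}\prec\eta$$
uniformly in $s$. The $k$ fits are independent, so $Z_s=\prod_l\partial_l\hat F_s^l(z)$ has bias $O_\prec(\eta)$.

*Fluctuation.* Each factor of $Z_s$ has the form $\lambda^{-1}\sum_{E_l}c_iy_{is}$ with $c_i\prec1$. The $Z_s$ are independent.

If $\lambda\ge1$, each factor is within $O_\prec(\lambda^{-1/2})$ of its mean, and so is $Z_s$. Hoeffding's inequality bounds the centered average by $O_\prec((|S|\lambda)^{-1/2})$.

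If $\lambda<1$, each factor and its second moment are $\prec\lambda^{-1}$. Thus $Z_s\prec\lambda^{-k}$ and $\mathbb EZ_s^2\prec\lambda^{-k}$. Bernstein's inequality bounds the centered average by $O_\prec((|S|\lambda^k)^{-1/2})$. ∎

### A.4 Proofs of Theorems 1 and 3

*The coefficients.* Lemma 2 and (A.4) verify (A.6) for $E_l=I_l$. Condition on the columns $S_1\cup S_2$, and apply Lemma 4 with $k=4$, $\lambda=d$ and $S=S_3$ at every $z_i$. The coefficients of the linear system (6) are then within $O_\prec(\eta)$ of those obtained from $\tilde F_s$.

By (4), the latter system is solved by $\Gamma_{z_i}$. By Proposition 1, its matrix is at least $cI$. Hence
$$\max_{i\in I}\|\hat\Gamma_i-\Gamma_{z_i}\|\prec\eta.\tag{A.7}$$

*The differential equation.* Let $u\in\mathcal P_m$ vanish, with its gradient, at $z_{i_*}$. By (3) and the convexity of $\Omega_\tau$,
$$\|u\|_{C^2(D)}\le C\|\mathcal Du\|_D.$$
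Replace $\Gamma_z$ by its polynomial approximation from Lemma 3(ii), apply Lemma 3(iii), and then use (A.7). Writing $\hat{\mathcal D}u(z_i)=\nabla^2u(z_i)-\hat\Gamma_i(\nabla u(z_i))$, we obtain
$$\|u\|_{C^2(D)}\le m^A\|\hat{\mathcal D}u\|_I+m^A\eta\|u\|_{C^2(D)}.$$
The last term can be absorbed, so $\|u\|_{C^2(D)}\prec\|\hat{\mathcal D}u\|_I$ for all such $u$.

Define $La=L_0\{a-\psi(z_{i_*})\}$, where $L_0=D\psi(z_{i_*})^{-1}$ is well conditioned. The $l$th component of $L\psi$ solves $\mathcal Du=0$ and meets the constraints of Step 4. Approximate it by Lemma 3(ii), and add an affine function to restore the constraints. This gives a feasible $q$ within $C\eta$ of it in $C^2(D)$, with $\|\hat{\mathcal D}q\|_I\prec\eta$.

By minimality, $\|\hat{\mathcal D}(\hat\psi_l-q)\|_I\le2\|\hat{\mathcal D}q\|_I$. Therefore $\|\hat\psi-L\psi\|_{C^2(D)}\prec\eta$. Taylor's formula now yields, uniformly over $i\in I$,
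$$\hat a_i=La_i+L_0D\chi(a_i)^{-1}\xi_i+O_\prec(\eta),\qquad\hat J_i=L_0D\chi(a_i)^{-1}+o(1).\tag{A.8}$$

*Alignment.* The second run satisfies (A.8) with its own quantities, marked by a superscript $(2)$. On the common fold,
$$\hat a_i-L(L^{(2)})^{-1}\hat a_i^{(2)}=L_0\{D\chi(a_i)^{-1}\xi_i-D\chi^{(2)}(a_i)^{-1}\xi_i^{(2)}\}+O_\prec(\eta).$$
The regressors are $(1,\hat a_i^{(2)})=(1,L^{(2)}a_i)+O_\prec(r+\eta)$, and their Gram matrix is well conditioned by Assumption 2. Apply (A.4) to each run separately. Together with $r^2\le\eta$, it shows that the average of the right side against the regressors is $\prec\eta$.

The fitted affine map is thus $L(L^{(2)})^{-1}+O_\prec(\eta)$. So (A.8) holds for all nodes with the same $L$, where $\chi$ and $\xi_i$ come from the relevant run.

*Theorem 1.* The loss is bounded, so events of negligible probability do not matter. Lemma 2 and (A.8) give
$$\mathbb E\mathcal L\le Cr^2+Cm^{2A}\eta^2\le C(\mu^{-1}+M^\epsilon\nu^{-1}).$$
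If the links are affine, then $\chi$ is affine, and $z_i=\chi(a_i)+\xi_i$ takes the place of (A.8). The alignment error is at most $C(r^2+r/\sqrt n)\log^2n\le Cr$. This proves (ii).

*Theorem 3.* Here $\nu/\mu\ge n^{2\epsilon}$, so $m^A\eta=o(r)$. By (A.8),
$$\hat J_i^{-1}(\hat a_i-La_i)=\xi_i+o_p(r).$$
The summands of $\xi_i$ are uniformly $o(r)$ and $V_i\asymp r^2I$. Lindeberg's theorem therefore applies given $\mathcal F$, along any sequence of nodes.

Finally, $\mathbb E(\hat V_i\mid\mathcal F)=V_i+O(\rho r^2)$. The entries of $\hat V_i$ have conditional variance $O(r^6\log^4n)=o(r^4)$. So $\hat V_i$ can replace $V_i$ when $\rho\to0$. ∎

### A.5 Proof of Theorem 2

We use priors under which Assumptions 1–3 hold w.o.p. The loss is bounded and the claimed bounds exceed a power of $1/n$, so it suffices to bound the Bayes risks.

Let $\|\cdot\|_n$ be the root mean square norm on $\mathbb R^n$. Let $P$ project onto the span of the constant vector and the $p$ coordinate vectors of $(a_i)$. Define $\hat P$ from $(\hat a_i)$ in the same way, enlarging its range to dimension $p+1$ if necessary. The Gram matrix of $(1,a_i)$ is well conditioned, so
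$$\|\hat P-P\|^2=\|(I-\hat P)P\|^2\le C\mathcal L(\hat a,a).\tag{A.9}$$
Below, $v$ is uniform on the sphere of radius $\sqrt p$. Thus $\mathbb Evv^\top=I$, and the law of $v$ gives no mass to any $\ell\cup H$.

*The term $1/\mu$.* Draw the $a_i$ uniformly from the cube. Let $F_s(a)=1/2+v_s^\top a/(4p)$, with independent copies $v_s$ of $v$.

Choose $\delta$ with $1/(4\delta)$ an integer. Divide $[0,1]$ into intervals of length $4\delta$, and pair the points at distance $2\delta$ within each interval. The first coordinate of $a_i$ is then $x_i+\delta\omega_i$, where $x_i$ is the midpoint of its pair and $\omega_i$ is an independent uniform sign. Reveal the $x_i$ and all other coordinates.

In a column, flipping $\omega_i$ affects only the conditional law of $y_{is}$ given the other entries $y_{-i,s}$. This law has success probability
$$\rho\{1/2+a_i^\top\mathbb E(v_s\mid y_{-i,s})/(4p)\}\in[\rho/4,3\rho/4].$$
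The Kullback–Leibler divergence per column is thus at most $C\rho\delta^2\,\mathbb E|\mathbb E(v_s\mid y_{-i,s})|^2$.

The last expectation is at most $C\min(1,d)$. Indeed, for $d\le1$ we have $\mathbb P(y_{-i,s}\ne0)\le d$. On $\{y_{-i,s}=0\}$ the likelihood of $v_s$ lies in $[1-3d/4,1]$, so its posterior mean is $O(d)$.

The total divergence is at most $C\mu\delta^2$. Take $\delta\asymp\min(1,\mu^{-1/2})$ with a small constant. Assouad's argument gives $\mathbb E\|\hat\omega-\omega\|_n^2\ge1/2$ for every estimator $\hat\omega$.

Apply this to $\hat\omega=-\delta^{-1}(I-\hat P)x$. Since $(I-P)(x+\delta\omega)=0$,
$$\|\hat\omega-\omega\|_n\le\delta^{-1}\|\hat P-P\|+\|P\omega\|_n.$$
Moreover, w.o.p. $\|P\omega\|_n\le C|\operatorname{avg}_i(1,a_i)\omega_i|$, and the right side has mean square at most $C(\delta^2+1/n)$. By (A.9), $\mathbb E\mathcal L\ge c\delta^2$.

*The term $1/\nu$.* We may assume $d\le1$, since otherwise $\nu\ge\mu$. We use priors with matching moments, a device due to Lepski et al. (1999).

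Let $\zeta(x)=\sin(\pi x)/\pi$, and write $a^1$ for the first coordinate of $a$. For $0\le\delta\le1/8$, put
$$\varphi_\delta(a)=a+\delta\zeta(a^1)e_1.$$
This is a diffeomorphism of the cube. Fix a typical uniform sample $(a_i)$. Then both $(a_i)$ and $(\varphi_\delta(a_i))$ satisfy Assumption 2, and $(1,a_i,\zeta(a_i^1))$ has a well-conditioned Gram matrix. Under hypothesis $\delta$ the positions are $\varphi_\delta(a_i)$. The projections $P$ for hypotheses $0$ and $\delta$ then differ by at least $c\delta$.

Let $\sigma$ and $\sigma'$ be independent uniform signs, and put
$$\gamma=-\delta+\sigma'\sqrt{1/16-2\delta^2}.$$
Independently for each column, give node $i$ the edge probability $\rho F(a_i)$, where with equal probabilities
$$F(a)=\frac12+\frac{v^\top\varphi_\delta(a)}{4p}\qquad\text{or}\qquad F(a)=\frac12+\frac{\sigma\{a^1+\gamma\zeta(a^1)\}}{4p}.$$
Both take values in $[1/4,3/4]$. As functions of the position $\varphi_\delta(a)$, both have the form (2), with directions $v$ and $\sigma e_1$. Assumption 1 holds because $|\gamma|\le3/8$ and $|\zeta'|\le1$. Columns of the first kind ensure Assumption 3.

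The random function $F-1/2$ is symmetric, so its odd moments vanish. Since $\mathbb E\gamma=-\delta$ and $\mathbb E\gamma^2=1/16-\delta^2$,
$$\operatorname{Cov}\{F(a),F(b)\}=\frac1{32p^2}\Big\{a^\top b+a^1b^1+\frac{\zeta(a^1)\zeta(b^1)}{16}\Big\},$$
which does not depend on $\delta$.

Put $m_\delta(E)=\mathbb E\prod_{i\in E}F(a_i)$. We have shown that $m_\delta(E)=m_0(E)$ when $|E|\le3$. Coupling the two priors through $(v,\sigma,\sigma')$ gives $|m_\delta(E)-m_0(E)|\le C\delta|E|$ for every $E$.

Let $Q_\delta(E)$ be the probability that the set of senders in a column is exactly $E$. By inclusion–exclusion,
$$Q_\delta(E)=\sum_{E'\supseteq E}(-1)^{|E'\setminus E|}\rho^{|E'|}m_\delta(E').$$
For $|E|=k$ this gives
$$|Q_\delta(E)-Q_0(E)|\le C\delta\rho^k\sum_{j\ge(4-k)_+}(k+j)\frac{d^j}{j!}\le C\delta(k+1)\rho^kd^{(4-k)_+}.$$
Also $Q_0(E)\ge(\rho/4)^k(1-3\rho/4)^n\ge(\rho/4)^k/4$. Hence
$$\sum_E\frac{\{Q_\delta(E)-Q_0(E)\}^2}{Q_0(E)}\le C\delta^2\sum_{k\ge0}\frac{4^k(k+1)^2}{k!}\,d^{\,k+2(4-k)_+}\le C\delta^2d^4.$$

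The divergence over all $N$ columns is at most $C\nu\delta^2$. For $\delta=c\min(1,\nu^{-1/2})$, the two laws of the data are within total variation distance $1/2$. The two-point argument and (A.9) give risk at least $c\delta^2$. ∎

### A.6 Proof of Theorem 4

*Pooled weights.* Since $T\min(d,d^2)\ge(\log n)^B$, Lemmas 1 and 2 apply to both unfoldings. The pilot coordinates are uniformly within $o(1)$ of their charts. For a small constant $h'$, we therefore have $|\mathcal N_j|\ge cn$ and $|b_{j'}-b_j|\le h$ for all $j'\in\mathcal N_j$.

Write $\rho F_t(a_i,b_j)$ for the right side of (1), and condition on $\mathcal T_1\cup\mathcal T_2$. The gradient $\nabla_aF_t$ is Lipschitz in $b$, so (A.2) and (A.3) remain valid for the pooled weights.

Let $Y_t$ be the number of edges leaving $G$ in layer $t$, divided by $nd$. Then $|\bar w_{jt}|\le CY_t$. Since $nd\ge1$, we have $\mathbb EY_t^2\le C$, and $Y_t\le C\log^2n$ w.o.p.

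Let $\chi$ now be defined from the pooled weights. Hoeffding's inequality over the independent layers of $\mathcal T_3$ gives, w.o.p.,
$$\operatorname{avg}|\bar w_{jt}|^2\le C,\qquad D\chi-\mathbb ED\chi=o(1).$$
As before, $\chi$ is a chart. By Cauchy–Schwarz this implies $\operatorname{avg}\bar w_{jt}\bar w_{jt}^\top\succeq cI$.

Thus the conclusions of Lemma 2, and hence (A.4), hold with $r=(Td)^{-1/2}$. Here $\mathcal F$ is generated by $\mathcal T_1\cup\mathcal T_2$ and the training rows of $\mathcal T_3$. From now on replace $\mu$ and $\nu$ by $Td$ and $nTd$. Then $M=\min(n,Td)$, (A.5) holds, and $m^A\eta=o(r)$. The same statements hold for receivers.

*Straightening.* Apply Lemma 4 on the body $\Omega\times\Omega^b$, with the chart $\chi\times\chi^b$ and
$$E_l=I_l\times I,\qquad S=\mathcal T_4,\qquad\lambda=nd.$$
Condition (A.6) follows by applying (A.4) to the sender errors for each fixed $j$, and to the receiver errors for each fixed $i$. No independence between the two kinds of error is needed. Since $\lambda\ge1$, the lemma gives error $O_\prec(\eta)$ at every point $(z_i,z_j^b)$.

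The target $F_t(\cdot,\psi^b(z_j^b))$ has the form (2), and its direction is within $o(1)$ of $v_{(j,t)}$. So (4) and Proposition 1 apply, and (A.7) follows. Section A.4 then gives (A.8) for all senders, and likewise for all receivers.

*Separating the degree effects.* By (A.8) and (A.4), the pairs $(\hat a_i,\hat b_j)$ satisfy (A.6) for the affine chart $L\times L^b$. Condition on the first four sets of layers, and apply Lemma 4 to $\mathcal T_5$ with $k=6$.

In these coordinates the layer mean is $f_t(x_t)$, where $x_t$ is affine in each argument and
$$C_t:=\nabla_a\nabla_b^\top x_t=L_0^{-\top}\begin{pmatrix}\Lambda_t&0\\0&0\end{pmatrix}(L_0^b)^{-1}.$$
The terms involving $f_t''$ cancel in (7), leaving
$$\mathcal C(f_t\circ x_t)=(f_t')^3|\nabla_ax_t|^2\,C_t.\tag{A.10}$$
The matrix defining $\hat W$ is therefore within $O_\prec(\eta)$ of
$$Q=\operatorname{avg}_{j,t}(f_t')^6|\nabla_ax_t|^4\,C_tC_t^\top.$$

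The range of $Q$ lies in $L_0^{-\top}(\mathbb R^{k_1}\times\{0\})$, and $|\nabla_ax_t|\ge c|v_{(j,t)}|-o(1)$. For a unit vector $u\in\mathbb R^{k_1}$, Assumption 3 gives
$$\operatorname{avg}_{j,t}|v_{(j,t)}|^4|\Lambda_t^\top u|^2\ge c\operatorname{avg}_{j,t}|u^\top\Lambda_t\phi_j|^6\ge c.$$
So $Q$ has rank $k_1$, and its nonzero eigenvalues are bounded below. By Wedin's theorem,
$$\hat W=W+O_\prec(\eta),\qquad W=L_0^{-\top}\begin{pmatrix}R\\0\end{pmatrix},$$
where $W$ has orthonormal columns and $R$ is well conditioned.

Substituting into (A.8) gives
$$\hat\theta_i=L^\theta\theta_i+R^\top(I_{k_1},0)D\chi(a_i)^{-1}\xi_i+O_\prec(\eta),$$
where $L^\theta$ has linear part $R^\top$. Together with (A.8) and the receiver counterparts, this proves the upper bounds in (i). Part (ii) follows as in Theorem 3, because $R$ cancels from the quadratic form.

For (iii), apply Lemma 4 with $S=\{t\}$ and $k=3$. By (A.10),
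$$\operatorname{avg}_j\hat C_{jt}=\gamma_tC_t+O_\prec(\eta+(nd)^{-1/2}),\qquad\gamma_t=\operatorname{avg}_j(f_t')^3|\nabla_ax_t|^2.$$
Assumption 2 and $\|\Lambda_t\|\ge c_0$ give $\gamma_t\in[c,C]$. Finally,
$$W^\top C_tW^b=R^{-1}\Lambda_t(R^b)^{-\top}=\tilde\Lambda_t,$$
which proves (iii).

*The lower bound in (i).* Draw all positions uniformly from the cubes. Draw the entries of $\Lambda_t$, $v_t^\beta$ and $v_t^\alpha$ uniformly from $[-1,1]$, and take $f_t(x)=1/2+cx$ with $c$ small. The directions in both unfoldings have densities, so Assumption 4 holds w.o.p.

Reveal everything except the signs $\omega_i$ of Section A.5. Flipping one sign produces a divergence of at most $CTd\,\delta^2$. The first argument of that section, applied to $a$ or to $\theta$ with $\delta\asymp(Td)^{-1/2}$, gives risk at least $c/(Td)$. The receiver case is symmetric. ∎
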